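# How fast does a single run of sequential function approximation converge?

Claude

*Autonomous unpublished manuscript*

**Abstract.** With optimal sampling, the sequential approximation method of Shin, Wu and Xiu has a mean-square convergence rate that depends on the approximation space only through its dimension $N$. We ask whether an individual run converges at this rate. For Legendre polynomials of total degree $n$ in $d$ variables, the answer depends on $d$. For $d=1$, a run is faster by a margin that does not vanish as $n\to\infty$, and its error concentrates in spikes. For all $d$ above an absolute constant, the error spreads out, and a run stays within a bounded factor of the mean-square curve, in probability, for order $N^2$ steps. Both statements hold for every value of the regularization parameter. They follow from criteria for general approximation spaces.

*Keywords:* Sequential approximation, Randomized Kaczmarz method, Christoffel function, Lyapunov exponent

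## 1. Introduction

We consider the approximation of a function from a stream of samples, each of which is used once and then discarded. The sequential approximation (SA) method [11,12], which derives from the randomized Kaczmarz algorithm [14], does this by one rank-one correction per sample. Shin, Wu and Xiu [11] computed its expected squared error exactly under an optimal sampling measure. Without regularization, the contribution of the initial guess after $k$ steps is multiplied by $(1-1/N)^k$, for every space of dimension $N$ and in any number of variables.

A user of the method sees one run. The experiments in [11] average fifty runs in two variables and report single runs in ten. This raises the question whether the universal rate describes a single run, and whether the number of variables matters.

Chen and Powell [5] proved almost sure exponential convergence of the Kaczmarz algorithm with random measurements. Steinerberger [13] raised the problem of concentration of the Kaczmarz error about its mean, and general variance and tail bounds were obtained in [1]. By Jensen's inequality, the almost sure rate is at least the mean-square rate. We know of no earlier result that decides whether their relative difference vanishes as the polynomial degree grows. One-step estimates that are uniform over the direction of the error cannot decide it (Remark 4.2).

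This paper makes two contributions. (1) In one variable, we prove that the almost sure rate exceeds the mean-square rate by a fixed proportion for all large degrees. (2) In sufficiently many variables, we prove that the relative difference is $O(1/N)$.

The link between the two results is that the expected squared error is transported by a Markov chain, while the samples multiply it by random factors. This resembles a directed polymer in a random environment, and we borrow several ideas from that subject:

- the second moment method [2];
- the relation between decay and localization [6];
- a quadratic functional built from a Green function [4];
- coarse graining with a quadratic test statistic [8].

Wei [16] treated polymers with Cauchy steps, the marginal case that corresponds to our $d=1$. These polymer theorems do not apply directly, because they rely on positive weights, whereas the SA error changes sign and its contributions interfere.

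Section 2 fixes the notation, and Section 3 states the main theorem and two general criteria. Section 4 applies the criteria to polynomial spaces. The longer proofs are in the appendices.

## 2. Setup

Let $D\subset\mathbb R^d$ be compact, with a probability measure $\omega$. Let $V\subset L^2_\omega(D)$ be a space of continuous functions of dimension $N\ge2$, with orthonormal basis $\{\psi_j\}$. Put $K(x,y)=\sum_j\psi_j(x)\psi_j(y)$, and assume $K(x,x)>0$. The points $x_k$ are independent, with the optimal distribution $N^{-1}K(x,x)\,d\omega$. The data are $f_k=f(x_k)+\epsilon_k$, with independent centered noise of variance $\sigma^2(x_k)$.

For $\tau\ge0$ let
$$\lambda=\frac1{1+\tau},\qquad a=\lambda(2-\lambda),\qquad r=1-\frac aN .$$
Method II of [11], which for $\tau=0$ is the method of [12], reads
$$p^{(k)}=p^{(k-1)}+\lambda\,\frac{f_k-p^{(k-1)}(x_k)}{K(x_k,x_k)}\,K(x_k,\cdot). \tag{2.1}$$

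Let $\tilde p^{(k)}$ be the run that uses the same data and starts from the orthogonal projection $\mathcal P_Vf$. We call $e^{(k)}=p^{(k)}-\tilde p^{(k)}$ the *transient error*, and assume $e^{(0)}\neq0$. It satisfies (2.1) with $f_k=0$. Thus $e^{(k)}=M_ke^{(0)}$, where $M_k$ is a product of independent contractions that do not depend on $f$ or on the noise. Theorems 3.7 and 3.9 of [11] give
$$\mathbb E\|e^{(k)}\|^2=r^k\|e^{(0)}\|^2,\qquad 
\mathbb E\|\tilde p^{(k)}-\mathcal P_Vf\|^2\le\mathcal E:=\frac{\|f-\mathcal P_Vf\|^2+\|\sigma\|^2}{1+2\tau}. \tag{2.2}$$

The mean-square decay exponent per $N$ samples is therefore $-N\log r=a+O(1/N)$. The corresponding exponent of a single run is
$$\chi=-\lim_{k\to\infty}\frac Nk\log\|M_k\|^2=-\lim_{k\to\infty}\frac Nk\,\mathbb E\log\|M_k\|^2 .$$
The first limit exists almost surely and equals the second [7]. For Lebesgue-almost every $e^{(0)}$, it is also the decay exponent of $\|e^{(k)}\|^2$. Indeed, the component of an independent Gaussian vector along the leading right singular vector of $M_k$ has modulus below $k^{-2}$ only finitely often. Jensen's inequality gives $\chi\ge a$.

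To describe the shape of the error, define $I(0)=0$ and
$$I(p)=\frac1{\|p\|^4}\int_D\frac{p(x)^4}{K(x,x)}\,d\omega\qquad(p\ne0).$$
By the Cauchy–Schwarz inequality,
$$\frac1N\le I(p)\le\max_x\frac{p(x)^2}{K(x,x)\|p\|^2}\le1 .$$
A function with $I(p)=O(1/N)$ is, up to a constant, as spread out as possible. A function with $I(p)\ge c$ has a fraction $c$ of its squared norm in the direction of a single spike $K(x,\cdot)$.

## 3. Convergence of a single run

### 3.1. Main result

Let $\Pi_n^d$ be the space of polynomials of total degree at most $n$ on $[-1,1]^d$, with $\omega$ uniform. These are the spaces used in the experiments of [11].

**Theorem 3.1.** *Let $V=\Pi_n^d$, $n\ge1$ and $\tau\ge0$.*

*(i) If $d=1$, there are $c,C>0$, depending only on $\tau$, such that*
$$\mathbb E\|e^{(k)}\|\le C\sqrt N\exp\Big(-\frac{(a+c)k}{2N}\Big)\|e^{(0)}\|\qquad(k\ge0), \tag{3.1}$$
$$a+c\le\chi\le C,\qquad \liminf_{k\to\infty}\frac1k\sum_{j<k}\mathbb E\,I(e^{(j)})\ge c .$$

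*(ii) There is an absolute constant $d_0$ such that for $d\ge d_0$, with $C_d$ depending only on $d$,*
$$\mathbb E\left|\log\frac{\|e^{(k)}\|^2}{r^k\|e^{(0)}\|^2}\right|\le C_d\Big(1+\frac k{N^2}\Big)\qquad(k\ge0), \tag{3.2}$$
$$a\le\chi\le a+\frac{C_d}N,\qquad \limsup_{k\to\infty}\frac1k\sum_{j<k}\mathbb E\,I(e^{(j)})\le\frac{C_d}N .$$

**Proof.** See Section 4.1. □

Combining (3.1) with (2.2) gives an estimate for noisy data whose exponent, for large $N$, is strictly better than the exact mean-square exponent.

**Corollary 3.2.** *For $V=\Pi_n^1$,*
$$\mathbb E\|p^{(k)}-\mathcal P_Vf\|\le C\sqrt N\exp\Big(-\frac{(a+c)k}{2N}\Big)\|p^{(0)}-\mathcal P_Vf\|+\sqrt{\mathcal E}.$$

### 3.2. Error analysis for general spaces

#### 3.2.1. Notations

Put
$$dm=K(x,x)\,d\omega,\qquad s_x(y)=s(x,y)=\frac{K(x,y)}{\sqrt{K(x,x)K(y,y)}} .$$
The map $p\mapsto v=p/\sqrt{K(x,x)}$ identifies $V$ isometrically with a subspace $H\subset L^2(m)$. The orthogonal projection $P$ onto $H$ has kernel $s$, and $\|s_x\|=1$. One step of the transient error is $v\mapsto v-\lambda v(x)s_x$. For a unit vector $v$, we have $I=\int v^4dm$, and the squared norm after the step is $1-av(x)^2$.

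Let $S$ be the operator on $L^2(m)$ with kernel $s(x,y)^2$. It is a symmetric Markov operator, and it is positive semidefinite by the Schur product theorem. For univariate polynomials it is Nevai's operator [3,10]. Write $S_j(x,y)$ for the kernel of $S^j$, and set
$$\Gamma=\frac1N+\sup_x\sum_{j\ge2}(j-1)\Big(S_j(x,x)-\frac1N\Big).$$
All summands are nonnegative, and $S_j(x,x)$ is nonincreasing in $j\ge2$.

Finally, let $g(z)=-\log(1-z)-z$, and let $B$ be the supremum of $\int g(v^2)\,dm\big/\int v^4\,dm$ over unit vectors of $H$. Since $g(az)\le a^2g(z)$, summing over the steps gives
$$-\mathbb E\log\frac{\|e^{(k)}\|^2}{\|e^{(0)}\|^2}\le\frac{ak}N+\frac{a^2B}N\sum_{j<k}\mathbb E\,I(e^{(j)}). \tag{3.3}$$
For $\tau>0$, the factor $a^2B$ may be replaced by $g(a)$.

#### 3.2.2. Spaces in which a run is faster than the mean

**Theorem 3.3.** *Suppose that $A\ge1$ and that a measurable map $h:D\to[0,AN]$ satisfies*
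$$m(h^{-1}J)\le A|J|,\qquad \int_{|h(y)-h(x)|>\ell}S_j(x,y)\,dm(y)\le\frac{Aj}\ell \tag{3.4}$$
*for all intervals $J$, all $x\in D$, $j\ge1$ and $\ell>0$. Then (3.1) holds with $c,C>0$ depending only on $A$ and $\tau$.*

**Proof.** See Appendix B. □

#### 3.2.3. Spaces in which a run follows the mean

**Theorem 3.4.** *If $\Gamma\le1/40$, then, with an absolute constant $C$,*
$$\sum_{j<k}\mathbb E\,I(e^{(j)})\le C\Big(\frac N{\lambda^2}+\frac kN\Big). \tag{3.5}$$

**Proof.** See Appendix C. □

## 4. Examples

### 4.1. Legendre polynomials

**Proposition 4.1.** *Let $V=\Pi_n^d$ with $n\ge1$.*

*(i) For $d=1$, (3.4) holds with $h(x)=N\arccos x$ and an absolute constant $A$.*

*(ii) For every $d$, $B\le C_d$.*

*(iii) $\lim_{d\to\infty}\limsup_{n\to\infty}\Gamma=0$.*

**Proof.** See Appendix D. □

**Proof of Theorem 3.1.** We use $\|e^{(k)}\|/\|e^{(0)}\|\le\|M_k\|\le\sum_j\|M_k\psi_j\|$.

For $d=1$, Theorem 3.3 gives (3.1), and Jensen's inequality gives $\chi\ge a+c$. From (3.3) and $I\le1$ we get $\chi\le a+B$. By (3.1) and Jensen's inequality, the left side of (3.3) is at least $(a+c)k/N-2\log(C\sqrt N)$. This proves the lower bound for $I$, after decreasing $c$.

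Choose $d_0$ so that, for each $d\ge d_0$, we have $\Gamma\le1/40$ for all but finitely many $n$. Since $I\le1$, (3.5) then holds for all $n$ with a constant depending on $d$. As $a\le2\lambda$, the right side of (3.3) is at most $ak/N+C_d(1+k/N^2)$. This proves the statements about $\chi$ and $I$. The ratio $Z$ inside the logarithm in (3.2) therefore satisfies $-\mathbb E\log Z\le C_d(1+k/N^2)$. Also $\mathbb E\log^+Z\le\mathbb EZ=1$, and (3.2) follows. □

**Remark 4.2.** For every fixed $d$, the constant polynomial has $I\le C_d/N$, while each spike $K(x,\cdot)$ has $I\ge c_d$ (see (D.1) and Lemma D.1). Flat and concentrated errors are thus both available in every dimension. Theorem 3.1 determines which of them the iteration selects.

### 4.2. Trigonometric polynomials

Here an explicit dimension can be given. Let $V$ be the real trigonometric polynomials of degree at most $n$ in each of $d$ variables, with $\omega$ uniform. Then $S$ is the Fourier multiplier $b(q/(2n+1))$, where $b(z)=\prod_i(1-|z_i|)_+$. Hence $\Gamma-1/N$ is a Riemann sum, with the origin omitted, of $b^2/(1-b)^2=O(|z|^{-2})$. For $d\ge3$ it follows that
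$$\lim_{n\to\infty}\Gamma=\sum_{j\ge2}(j-1)\Big(\frac2{j+1}\Big)^d .$$
For $d=10$ the sum is $0.0197\ldots<1/40$. The conclusions of Theorem 3.1(ii) therefore hold for these spaces whenever $d\ge10$ and $\tau>0$, with constants depending on $d$ and $\tau$.

## 5. Conclusion

The mean-square rate of optimally sampled SA is universal, but the rate of a single run is not. In one variable, the transient error forms spikes and typically decays faster than its mean square. In many variables it stays spread out, and the formula of [11] describes individual runs.

We have not computed $c$ or $d_0$, and the proofs would give poor values for them. The Legendre case with $2\le d<d_0$ remains open.

## Appendix A. Continuous time

Let $\eta$ be a Poisson process on $(0,\infty)\times D$ with intensity $dt\,dm$, and let $\tilde\eta=\eta-dt\,dm$. For a bounded measurable $v_0$, not necessarily in $H$, solve the linear equation
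$$dv=-\frac{\lambda^2}2v\,dt-\lambda\int_Dv(x)\,s_x\,\tilde\eta(dt,dx), \tag{A.1}$$
with left limits understood in the integrand. Between arrivals, $\dot v=\lambda Pv-\lambda^2v/2$. An arrival at $x$ replaces $v$ by $v-\lambda v(x)s_x$.

Let $\mathcal N_t$ be the number of arrivals up to time $t$. It is Poisson with mean $Nt$ and is independent of the successive locations. If $v_0=e^{(0)}\in H$, then
$$v_t=e^{at/2}\,e^{(\mathcal N_t)}. \tag{A.2}$$
In general $\|v_t\|_\infty\le e^{Nt}2^{\mathcal N_t}\|v_0\|_\infty$, so all local martingales below are martingales. Let $Q_t=\exp(\lambda^2t(S-\mathrm{Id}))$, a symmetric Markov semigroup.

**Lemma A.1.** *Let $v,w$ solve (A.1) with the same $\eta$, and let $\|v_0\|=1$.*

*(a) $(\mathrm{Id}-P)v_t=e^{-\lambda^2t/2}(\mathrm{Id}-P)v_0$.*

*(b) $\mathbb E[v_tw_t]=Q_t(v_0w_0)$ pointwise. In particular, $\mathbb E\|v_t\|^2=1$.*

*(c) $\mathbb E[v_t\otimes v_t]=e^{-\lambda^2t}v_0\otimes v_0+\int s_x\otimes s_x\,d\nu_t(x)$ for a positive measure $\nu_t$ of mass at most one.*

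*(d) The function $\rho=v^2$ satisfies*
$$d\rho=\lambda^2(S-\mathrm{Id})\rho\,dt+\int\Delta_x\,\tilde\eta(dt,dx),\qquad \Delta_x=-2\lambda v(x)\,vs_x+\lambda^2v(x)^2s_x^2 .$$
*If $v_0\in H$, then $W=\|v\|^2$ satisfies $dW=-a\int\rho(x)\,\tilde\eta(dt,dx)$.*

**Proof.** Part (a) holds because $s_x\in H$. The product rule gives (d), and also
$$\frac d{dt}\mathbb E[v(y)w(y')]=-\lambda^2\mathbb E[v(y)w(y')]+\lambda^2\int\mathbb E[v(x)w(x)]\,s_x(y)s_x(y')\,dm(x).$$
Taking $y=y'$ gives (b). Taking $w=v$ and integrating in time gives (c). □

## Appendix B. Proof of Theorem 3.3

Constants in this appendix may depend on $A$ and $\lambda$. By (3.4), the chain with semigroup $Q_t$ changes $h$ by more than $\ell$ in time $t$ with probability at most $At/\ell$.

### B.1. A short time estimate

**Lemma B.1.** *For every $M>0$ there are $R,L_0\ge1$ with the following property. If $J$ is an interval of length $L\ge L_0$, and $v_0\in H$ has at least half of its squared norm on $h^{-1}J$, then*
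$$\mathbb E\|v_{2R}\|\le(1-MR/L)\|v_0\| .$$

**Proof.** Let $\|v_0\|=1$. We construct a statistic $X$ whose correlation with $W_{2R}$ forces $W_{2R}$ to fluctuate.

*Step 1: the statistic.* Fix $b\ge4A$ so large that $\varepsilon:=4\sqrt{3A/b}\le1/224$. Let $R$ be a power of two with $e^{-\lambda^2R}\le1/64$, and let $L\ge bR$. Let $J'$ be the interval of length $5L$ concentric with $J$.

For each $u=1,2,4,\dots,R/2$, divide $(R,2R]$ into intervals $\mathcal T$ of length $2u$, with first and second halves $\mathcal T^-$ and $\mathcal T^+$. Let $\phi_z$ be the indicator of $\{z\le h<z+bu\}$. Define
$$X=\sum_u\sum_{\mathcal T}\frac1{bu^2}\int_{J'}\xi_z^-\xi_z^+\,dz,\qquad \xi_z^\pm=\int_{\mathcal T^\pm\times D}\phi_z\,d\tilde\eta .$$

The summands are centered double Poisson integrals. They are orthogonal, because the rectangles $\mathcal T^-\times\mathcal T^+$ are disjoint. Each has spatial kernel $\vartheta/u$, where
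$$\vartheta(x,y)=\frac1{bu}\int_{J'}\phi_z(x)\phi_z(y)\,dz\in[0,1],\qquad \iint\vartheta\,dm\,dm\le5A^2buL .$$
This gives the first of the bounds
$$\mathbb EX^2\le CLR\log_2R,\qquad \mathbb EX^4\le C_RL^2 . \tag{B.1}$$
For the second, cut $J'$ into $O(L)$ unit intervals, the last possibly shorter. The corresponding pieces of $X$ are centered, have fourth moments at most $C_R$, and split into $O(bR)$ families of independent variables.

*Step 2: the correlation.* Fix $u,\mathcal T,z$, and write $\phi=\phi_z$. By Lemma A.1(d),
$$\mathbb E[W_{2R}\,\xi^-\xi^+]=-a\int_{\mathcal T^+}\mathbb E\big[\xi^-\langle\phi,\rho_t\rangle\big]\,dt .$$
For fixed $t$, put $\tilde\phi=Q_{t-t'}\phi$. The process $t'\mapsto\langle\tilde\phi,\rho_{t'}\rangle$ is a martingale on $[0,t]$ with jumps $\langle\tilde\phi,\Delta_x\rangle$. Hence
$$\mathbb E[W_{2R}\,\xi^-\xi^+]=a\int_{\mathcal T^+}\!\int_{\mathcal T^-}\mathbb E\beta\;dt'\,dt,\qquad 
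\beta=2\lambda\langle\phi v,P(\tilde\phi v)\rangle-\lambda^2\langle\phi v,(S\tilde\phi)v\rangle,$$
where $v=v_{t'}$. Adding and subtracting $\phi$, and using $a\ge\lambda$ and Young's inequality, we find
$$\frac\beta\lambda\ge\frac12\|\phi v\|^2-2\|(\mathrm{Id}-P)\phi v\|^2-4\|(\tilde\phi-\phi)v\|^2-\|(S\tilde\phi-\phi)v\|^2 . \tag{B.2}$$

We apply the average $\mathrm{Av}=(bu)^{-1}\int_{J'}\mathbb E[\,\cdot\,]\,dz$ to each term. Suppose that $Y$ is obtained from $x$ by one of the Markov kernels $S$, $Q_{t-t'}$ or $SQ_{t-t'}$. Then $\mathbb P(|h(Y)-h(x)|>\ell)\le3Au/\ell$, and therefore
$$\frac1{bu}\int_{\mathbb R}\mathbb E|\phi_z(Y)-\phi_z(x)|\,dz=2\,\mathbb E\min\Big(1,\frac{|h(Y)-h(x)|}{bu}\Big)\le\varepsilon .$$
So each of the last two squared norms in (B.2) has average at most $\varepsilon$. Since $\|(\mathrm{Id}-P)\phi s_x\|\le\|(\phi-\phi(x))s_x\|$, Lemma A.1(c) gives
$$\mathrm{Av}\|(\mathrm{Id}-P)\phi v\|^2\le e^{-\lambda^2R}+\varepsilon .$$
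Finally, $(bu)^{-1}\int_{J'}\phi_z(x)\,dz=1$ when $h(x)$ is within distance $L$ of $J$. By Lemma A.1(b),
$$\mathrm{Av}\|\phi v\|^2\ge\tfrac12(1-2AR/L)\ge\tfrac14 .$$

Thus $\mathrm{Av}\,\beta\ge\lambda(\frac18-\frac1{32}-7\varepsilon)\ge\lambda/16$. Each $\mathcal T$ contributes at least $a\lambda u/16$ to $\mathbb E[W_{2R}X]$, so
$$\mathbb E[W_{2R}X]\ge\frac{\lambda^2}{32}R\log_2R . \tag{B.3}$$

*Step 3: conclusion.* Put $\zeta=\|v_{2R}\|-1$ and $\delta=-\mathbb E\zeta$. Then $\mathbb E\zeta^2=2\delta$, and $|\zeta|\le e^R$ by (A.2). Since $W_{2R}=1+2\zeta+\zeta^2$, Hölder's inequality gives
$$\mathbb E[W_{2R}X]\le2\sqrt{2\delta}\,(\mathbb EX^2)^{1/2}+C_R\,\delta^{3/4}(\mathbb EX^4)^{1/4}.$$
If $\delta\le MR/L$, then by (B.1) the right side is at most
$$CR\sqrt{M\log_2R}+C_{R,M}L^{-1/4}.$$
This contradicts (B.3) if first $R$ and then $L_0$ are chosen large enough. □

### B.2. One block

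**Lemma B.2.** *For every $\varepsilon\in(0,1)$ there is $T\ge1$ such that $\mathbb E\|v_T\|\le5\varepsilon\|v_0\|$ whenever $v_0$ is bounded and supported in $h^{-1}J_0$ for an interval $J_0$ of length $T$.*

**Proof.** Let $\|v_0\|=1$. Put $\Lambda=1+2A\varepsilon^{-2}$ and $M=4\Lambda\log(1/\varepsilon)$, and take $R,L_0$ from Lemma B.1. Define $t_0$ by $e^{-\lambda^2t_0/2}=\varepsilon$. Let $T=t_0+2Rj_0$, with the integer $j_0$ so large that $T\le4Rj_0$ and $L:=\Lambda T\ge\max(L_0,MR)$. Let $J$ be the interval of length $L$ concentric with $J_0$.

For $t\ge t_0$, let $v'_t\in H$ be the solution with $v'_{t_0}=Pv_{t_0}$. For $t_0\le t\le T$, Lemma A.1(a,b) gives
$$\mathbb E\|v_t-v_t'\|^2\le\varepsilon^2,\qquad \mathbb E\|v_t1_{h\notin J}\|^2\le\varepsilon^2 .$$
Hence $\mathbb E\|v_t'1_{h\notin J}\|\le2\varepsilon$.

At each time, either Lemma B.1 applies to $v'_t$, or $\|v'_t\|\le\sqrt2\,\|v'_t1_{h\notin J}\|$. In both cases the conditional expectation of the norm does not increase. With $\delta=MR/L$, the numbers $y_j=\mathbb E\|v'_{t_0+2Rj}\|$ therefore satisfy
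$$y_{j+1}\le(1-\delta)y_j+3\varepsilon\delta\qquad(j<j_0).$$
Since $y_0\le1$ and $\delta j_0\ge M/(4\Lambda)$, we get $y_{j_0}\le4\varepsilon$, and so $\mathbb E\|v_T\|\le5\varepsilon$. □

### B.3. Completion of the proof

Let $\|v_0\|=1$, and let $T$ be given by Lemma B.2 for a value of $\varepsilon$ chosen below. Let $1_i$ be the indicator of $\{iT\le h<(i+1)T\}$, and let $U_j$ be the solution operator of (A.1) on $((j-1)T,jT]$. For $\mathbf i=(i_1,\dots,i_q)$ put
$$v^{\mathbf i}=U_q1_{i_q}\cdots U_11_{i_1}v_0,\qquad w(\mathbf i)=\prod_{j<q}(1+|i_{j+1}-i_j|).$$
Then $v_{qT}=\sum_{\mathbf i}v^{\mathbf i}$, a finite sum.

By repeated use of Lemma A.1(b), $\mathbb E\langle v^{\mathbf i},v^{\mathbf i'}\rangle=0$ for $\mathbf i\ne\mathbf i'$. Moreover, $\mathbb E\|v^{\mathbf i}\|^2$ is the probability that the chain with kernel $Q_T$ and initial law $v_0^2\,dm$ visits the blocks $i_1,\dots,i_q$ in turn.

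For one step of this chain from any point, the tail bound gives $\mathbb E(1+|i_{j+1}-i_j|)^{1/2}\le C_0$, where $C_0\ge1$ depends only on $A$. Put $\Theta=16C_0^2$. Orthogonality and Markov's inequality give
$$\mathbb E\Big\|\sum_{w(\mathbf i)>\Theta^q}v^{\mathbf i}\Big\|^2\le(C_0\Theta^{-1/2})^q=4^{-q}.$$

For each $i_1$, the number of remaining sequences is at most $\Theta^{2q}\sum w(\mathbf i)^{-2}\le(3\Theta^2)^q$. Each satisfies $\mathbb E\|v^{\mathbf i}\|\le(5\varepsilon)^q\|1_{i_1}v_0\|$ by Lemma B.2. Choose $5\varepsilon=1/(6\Theta^2)$. There are at most $AN+1$ nonempty blocks, so
$$\mathbb E\|v_{qT}\|\le2^{-q}\big(1+\sqrt{AN+1}\big).$$

As $\mathbb E\|v_t\|$ is nonincreasing, $\mathbb E\|v_t\|\le C\sqrt Ne^{-ct/2}$ for all $t$. Take $t=k/N$ in (A.2). The norms $\|e^{(j)}\|$ are nonincreasing and $\mathbb P(\mathcal N_t\le k)\ge1/2$. Hence $\mathbb E\|e^{(k)}\|\le2e^{-at/2}\,\mathbb E\|v_t\|$, which proves (3.1). □

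## Appendix C. Proof of Theorem 3.4

Let $G$ be the positive semidefinite operator with kernel $\sum_{j\ge1}(S_j-1/N)$. The definition of $\Gamma$ gives
$$|G(x,y)|\le1+\Gamma,\qquad \int G(x,y)^2dm(y)\le\Gamma,\qquad \langle s_x^2,Gs_x^2\rangle\le\frac\Gamma2,\qquad\|s_x^2\|^2\le\Gamma .$$
For $v\in H$ and $\rho=v^2$, put
$$q_0=\|\rho\|^2,\qquad q_1=\langle\rho,S\rho\rangle,\qquad q_G=\langle\rho,G\rho\rangle .$$
Note that $I=q_0/W^2$.

Let $\mathcal L$ be the generator of (A.1). For a symmetric operator $F$, Lemma A.1(d) gives
$$\mathcal L\langle\rho,F\rho\rangle=2\lambda^2\langle\rho,F(S-\mathrm{Id})\rho\rangle+\int\langle\Delta_x,F\Delta_x\rangle\,dm(x).$$
If $F\ge0$, the inequality $(\alpha+\beta)^2\le\frac54\alpha^2+5\beta^2$ bounds the last integral by
$$5\lambda^2\int\Big(\rho(x)\langle vs_x,F(vs_x)\rangle+\rho(x)^2\langle s_x^2,Fs_x^2\rangle\Big)dm(x).$$
For $F=\mathrm{Id}$ we obtain
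$$\lambda^{-2}\mathcal Lq_0\le7q_1-(2-5\Gamma)q_0 . \tag{C.1}$$

For $F=G$, let $\mathcal K(y,y')=\int s(y,x)\rho(x)s(x,y')\,dm(x)$. The reproducing property gives $\iint\mathcal K^2=q_1$. Also $\iint\rho(y)\rho(y')G(y,y')^2\le\Gamma q_0$. By the Cauchy–Schwarz inequality,
$$\int\rho(x)\langle vs_x,G(vs_x)\rangle\,dm=\iint v(y)v(y')\,G\,\mathcal K\;dm\,dm\le\sqrt{\Gamma q_0q_1}.$$
We have $\langle\rho,G(S-\mathrm{Id})\rho\rangle=-q_1+W^2/N$ and $5\sqrt{\Gamma q_0q_1}\le q_1+\frac{25}4\Gamma q_0$. Therefore
$$\lambda^{-2}\mathcal Lq_G\le-q_1+\tfrac{35}4\Gamma q_0+2W^2/N . \tag{C.2}$$

Finally, $\mathcal LW^2=a^2q_0\le4\lambda^2q_0$. Define $\Phi=W^2+15(q_0+7q_G)$ and $T=N/(210\lambda^2)$. When $\Gamma\le1/40$, (C.1) and (C.2) yield
$$W^2\le\Phi\le124W^2,\qquad \mathcal L\Phi\le-\lambda^2q_0+\Phi/T .$$
For any unit initial vector, Gronwall's inequality gives
$$\mathbb EW_T^2\le340,\qquad\lambda^2\,\mathbb E\int_0^Tq_0\,dt\le340 .$$

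Let $\Omega$ be the event that $W\ge1/2$ throughout $[0,T]$. Stopping the martingale $W$ when it falls below $1/2$ gives $1\le\frac12+\sqrt{340\,\mathbb P(\Omega)}$. On $\Omega$ we have $I\le4q_0$. By Markov's inequality, there are absolute constants $M,p_0>0$ such that
$$\mathbb P\Big(\lambda^2\int_0^TI(v_t)\,dt\le M\Big)\ge p_0 .$$
By homogeneity, this holds for every initial vector.

Apply the strong Markov property at the times when this integral reaches $M,2M,\dots$. The probability that it exceeds $jM$ by time $T$ is then at most $(1-p_0)^j$. Summing over $j$, and then over consecutive time intervals of length $T$, gives
$$\mathbb E\int_0^tI(v_{t'})\,dt'\le C(\lambda^{-2}+t/N).$$
By (A.2), the left side equals $N^{-1}\sum_j\mathbb P(\mathcal N_t>j)\,\mathbb EI(e^{(j)})$. For $t=k/N$ and $j<k$, these probabilities are at least $1/2$. This proves (3.5). □

## Appendix D. Proof of Proposition 4.1

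Constants without subscripts are absolute. Let $\psi_j$ now denote the orthonormal Legendre polynomial of degree $j$, and put $\kappa_n=\sum_{j\le n}\psi_j^2$. Write $x=\cos\theta$ and $w_n=\sin\theta+1/(n+1)$. We use the classical estimates
$$\psi_j^2\le\frac C{w_n},\qquad(\psi_j')^2\le\frac{C(n+1)^2}{w_n^3}\quad(j\le n),\qquad\kappa_n\asymp\frac{n+1}{w_n}. \tag{D.1}$$
The first two follow from [15, Theorem 7.32.2], and the third is in [10, Section 6.3]. For $j\le n$ they imply
$$\psi_j^2\le\frac{C\kappa_n}{n+1},\quad\ \sum_{i\le n}(\psi_i')^2\le C\kappa_n^3,\quad\ \kappa_n\le C\Big(\frac{n+1}{j+1}\Big)^2\kappa_j,\quad\ \kappa_n\,d\omega\le C(n+1)\,d\theta . \tag{D.2}$$

### D.1. Proof of (i)

The first condition in (3.4) is the last bound in (D.2). For the second, let $K_j$ be the reproducing kernel of degree $j$, with its first argument fixed at $x$. Let $\phi$ be a polynomial of degree $k\le n/2$. Then $\phi K_{n-k}\in V$, and $\phi(K_n-K_{n-k})$ is orthogonal to $K_{n-2k}$. Hence
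$$\kappa_n(x)S\phi(x)=\phi(x)\kappa_{n-k}(x)+\int(K_n-K_{n-2k})\,\phi\,(K_n-K_{n-k})\,d\omega .$$
It follows that
$$|S\phi-\phi|\le2\|\phi\|_\infty\frac{\kappa_n-\kappa_{n-2k}}{\kappa_n}\le\frac{Ck}N\|\phi\|_\infty .$$
The final bound is trivial for $k>n/2$. Telescoping gives $\|S^j\phi-\phi\|_\infty\le Cjk\|\phi\|_\infty/N$.

Let $F(t)=\big(\sin(kt/2)/(k\sin(t/2))\big)^2$, and take
$$\phi(\cos\theta')=\big(1-F(\theta'-\theta)\big)\big(1-F(\theta'+\theta)\big).$$
This is a polynomial of degree below $2k$ with values in $[0,1]$. It vanishes at $x$, and it is at least $9/16$ where $|\theta'-\theta|\ge2\pi/k$. The choice $k=\lceil2\pi N/\ell\rceil$ proves (3.4) for $\ell\le\pi N$. For larger $\ell$ there is nothing to prove. □

### D.2. Two lemmas and the proof of (ii)

Write $K_n^d(y)=\sum_{|\alpha|\le n}\psi_\alpha(y)^2$, and introduce the coordinates $\xi_i=\int_{-1}^{y_i}\kappa_n\,d\omega\in[0,n+1]$.

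**Lemma D.1.** *We have $\|\partial_{\xi_i}s_y\|\le Cd^2$. For $l\le d$, let $m'$ be the measure $m$ of $\Pi_n^{d-l}$ in the last $d-l$ variables. Then*
$$dm=\varrho\;d\xi_1\cdots d\xi_l\,dm',\qquad(cd^{-4})^l\le\varrho\le1 .$$

**Proof.** Let $k\le n/2$. An index with $n-k<|\alpha|\le n$ has an entry $\alpha_i>n/(2d)$. Fix $i$ and the other entries $\alpha'$. Then $\alpha_i$ takes at most $k$ values, and for each of them $\psi_{\alpha_i}^2\le C(d/n)\kappa_{n-|\alpha'|}$ by (D.2). Summing over $\alpha'$ and $i$ gives
$$K_n^d-K_{n-k}^d\le Cd^2(k/n)K_n^d .$$

Use this in $d-1$ variables with $k=\lfloor cn/d^2\rfloor$. Since $K_n^d(y)\ge\kappa_k(y_1)K_{n-k}^{d-1}(y')$, we obtain from (D.2)
$$cd^{-4}\kappa_n(y_1)K_n^{d-1}(y')\le K_n^d(y)\le\kappa_n(y_1)K_n^{d-1}(y').$$
Iterating gives the statement about $m$. Moreover,
$$\|\partial_{y_1}s_y\|^2\le\frac{\sum_\alpha(\partial_{y_1}\psi_\alpha)^2}{K_n^d}\le\frac{C\kappa_n^3K_n^{d-1}}{K_n^d}\le Cd^4\kappa_n(y_1)^2,$$
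which is the derivative bound. □

**Lemma D.2.** *Let $k\ge1$, and let $\mathcal H$ be a Hilbert space of functions on $[-1,1]^d$ with reproducing kernel $K_{\mathcal H}$. Suppose that $K_{\mathcal H}(y,y)\le M\prod_i\kappa_{k-1}(y_i)$, and that $\|p\|_{\mathcal H}^2\le M\|p\|^2$ for all polynomials of total degree at most $k+d(k-1)$. If $\|q\|_{\mathcal H}=1$ and $\varepsilon\le\varepsilon_0(M)$, then the set*
$$\{y:\ q(y)^2>(1-\varepsilon)K_{\mathcal H}(y,y)\}$$
*has diameter at most $C_M\varepsilon^{1/4}/k$ in each angle $\theta_i$.*

**Proof.** Let $x,y$ lie in this set. The sine of the angle between $K_{\mathcal H}(x,\cdot)$ and $K_{\mathcal H}(y,\cdot)$ is at most $2\sqrt\varepsilon$. So $p(x)=0$ implies $p(y)^2\le4\varepsilon K_{\mathcal H}(y,y)\|p\|_{\mathcal H}^2$.

Apply this to $p(z)=(T_j(z_i)-T_j(x_i))\prod_lK_{k-1}(y_l,z_l)$, where $T_j$ is the Chebyshev polynomial of degree $j\le k$. We get $|T_j(y_i)-T_j(x_i)|\le4M\sqrt\varepsilon$. It remains to show that
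$$\max_{j\le k}|\cos j\theta-\cos j\theta'|\ge c\min(1,k|\theta-\theta'|)^2\qquad(\theta,\theta'\in[0,\pi]).$$

Let $\alpha=|\theta-\theta'|/2>0$, and let $\beta\in[\alpha,\pi/2]$ be the distance from $(\theta+\theta')/2$ to $\{0,\pi\}$. The terms on the left equal $2|\sin j\alpha\,\sin j\beta|$. Put $k'=\min(k,\lfloor\pi/(2\alpha)\rfloor)$, so that $k'\alpha\asymp\min(1,k\alpha)$. Some $j\le k'$ has $|\sin j\beta|\ge c\min(1,k'\beta)\ge c'k'\alpha$. If $j<k'/2$, then one of $k'$ and $k'-j$ satisfies half of this bound. We may therefore take $j\ge k'/2$, and then $\sin j\alpha\ge k'\alpha/\pi$. □

To prove (ii), apply Lemma D.2 to $\mathcal H=\Pi_n^d$ with $k=1+\lfloor(n-1)/(d+1)\rfloor$. By (D.2), $M$ depends only on $d$, and $dm\le(Cn)^d\,d\theta$. Thus every unit $v\in H$ satisfies $m\{v^2>1-\varepsilon\}\le C_d\varepsilon^{d/4}$ for $\varepsilon\le\varepsilon_0$, where we may assume $\varepsilon_0\le1/2$.

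Consequently, the integral of $g(v^2)$ over $\{v^2>1-\varepsilon_0\}$ is at most $C_d$. If this set is nonempty, Lemma D.1 gives $\int v^4dm\ge c_d$. Outside this set, $g(v^2)\le C_dv^4$. Hence $B\le C_d$. □

### D.3. The two-step return density

**Lemma D.3.** *If $d$ is large and $n\ge Cd$, then $I(p)\le e^{-cd}$ for all $p\in\Pi_n^d$. In particular, $S_2(x,x)\le e^{-cd}$.*

**Proof.** For $0<t\le1$, put
$$Z_t=\sum_je^{-tj}\psi_j^2,\qquad\|q\|_t^2=\sum_\alpha e^{t|\alpha|}q_\alpha^2,$$
where the $q_\alpha$ are the Legendre coefficients of $q$.

*Step 1: comparison of $K_n^d$ with products.* Let $k=\lceil1/t\rceil$. Summing over blocks of $k$ indices and using (D.2) gives
$$Z_t\asymp\kappa_{k-1},\qquad\sum_j(tj)^2e^{-tj}\psi_j^2\le CZ_t .$$
For fixed $y$, the probability law $e^{-tj}\psi_j(y)^2/Z_t(y)$ thus has second moment at most $Ct^{-2}$. It gives mass at most $Ct$ to each $j<k$. Its mean is therefore comparable to $1/t$ for $t\le t_0$, where $t_0$ is absolute.

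Given $y\in[-1,1]^d$, choose $\alpha_1,\dots,\alpha_d$ independently from these laws. By continuity, some $t\asymp d/n$ gives $\mathbb E|\alpha|=n-nd^{-1/4}$. The variance of $|\alpha|$ is at most $Cn^2/d$. So for large $d$, the event $n-2nd^{-1/4}\le|\alpha|\le n$ has probability at least $1/2$. Consequently,
$$K_n^d(y)\ge e^{-Cd^{3/4}}e^{tn}\prod_iZ_t(y_i).$$
Rounding $t$ up to a multiple of $1/n$ costs at most a factor $e$. Hence, for an absolute $C_1\ge1$,
$$\frac1{K_n^d(y)}\le e^{Cd^{3/4}}\sum_{t:\ tn\in\mathbb N,\ 1\le tn\le C_1d}\ \frac{e^{-tn}}{\prod_iZ_t(y_i)} . \tag{D.3}$$

*Step 2: a univariate inequality.* We claim that, for an absolute $\varepsilon>0$, all $t\le t_0$ and all univariate polynomials $p,q$,
$$\int\frac{p^2q^2}{Z_t}\,d\omega\le e^{-2C_1\varepsilon}\,\|p\|_{\varepsilon t}^2\,\|q\|_t^2 . \tag{D.4}$$
Normalize $\|p\|=\|q\|_t=1$, so that $q^2\le Z_t$. If $\sum_jtj\,p_j^2\ge2C_1$, then (D.4) follows from Jensen's inequality, for any $\varepsilon$.

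Otherwise, the part of $p$ of degree above $k'=\lceil32C_1/t\rceil$ has norm at most $1/4$. The square of the remaining part is at most $\kappa_{k'}$. By Lemma D.2, applied to the norm $\|\cdot\|_t$, the set $E=\{q^2>(1-\delta)Z_t\}$ has angular length at most $C\delta^{1/4}t$. For a small absolute $\delta$, (D.2) therefore gives $\|p1_E\|\le1/2$. The left side of (D.4) is then at most $1-3\delta/4$. Defining $\varepsilon$ by $e^{-2C_1\varepsilon}=1-3\delta/4$ proves the claim.

*Step 3: tensorization.* Apply (D.4) in the first variable. The result is a weighted sum of products $p_i(y')^2q_j(y')^2$, and (D.4) applies to each of these in the next variable. For a unit $p\in\Pi_n^d$ and $tn\le C_1d$, we obtain
$$\int\frac{p^4}{\prod_iZ_t(y_i)}\,d\omega\le e^{-2C_1\varepsilon d}\|p\|_{\varepsilon t}^2\|p\|_t^2\le e^{-C_1\varepsilon d}e^{tn}.$$
By (D.3), $I(p)\le C_1d\exp(Cd^{3/4}-C_1\varepsilon d)$. Finally, $S_2(x,x)=I(K(x,\cdot))$. □

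### D.4. Proof of (iii)

We use Nash's method [9]. Since $\int s_y\,\partial_{\xi_i}s_y\,dm=0$, we have
$$\partial_{\xi_i}S\phi(y)=2\int s_y\,\partial_{\xi_i}s_y\,\big(\phi-S\phi(y)\big)\,dm .$$
The Cauchy–Schwarz inequality and Lemma D.1 give $|\partial_{\xi_i}S\phi|^2\le Cd^4\big(S(\phi^2)-(S\phi)^2\big)$.

Fix $x$, and put $F_j=S_j(x,\cdot)$ and $z_j=\|F_j\|^2=S_{2j}(x,x)\le1$. Integrating the last inequality with $\phi=F_j$ yields
$$\int|\partial_{\xi_i}F_{j+1}|^2\,dm\le Cd^4(z_j-z_{j+1}). \tag{D.5}$$

Let $d>9$, and let $y'$ denote the last $d-9$ variables. The measure $F_j\,dm$ is a mixture of measures $p^2d\omega$ with unit $p\in\Pi_n^d$. Expanding $p$ in the first nine variables shows that the $y'$-marginal of $p^2d\omega$ is at most $K_n^{d-9}(y')\,d\omega=dm'$. Thus the marginal of $F_j\,dm$ is a probability measure with density at most one with respect to $m'$. By Lemma D.1,
$$\int\Big(\int F_j\,d\xi_1\cdots d\xi_9\Big)^2dm'\le d^C .$$

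For $1\le\ell\le n$, divide $[0,n+1]^9$ into equal cubes with side between $\ell/2$ and $\ell$. The Poincaré inequality on these cubes gives, for $F\ge0$,
$$\int F^2d\xi\le C\ell^2\int|\nabla F|^2d\xi+C\ell^{-9}\Big(\int F\,d\xi\Big)^2 .$$
Integrate this over $y'$ and use (D.5) and Lemma D.1. With $\Lambda=d^C$, we obtain
$$z_{j+1}\le\Lambda\ell^2(z_j-z_{j+1})+\Lambda\ell^{-9},$$
and iteration gives
$$z_{j+1}\le\Lambda\ell^{-9}+e^{-j/(2\Lambda\ell^2)} .$$
Taking $\ell=j^{1/3}$ and using the monotonicity of $S_j(x,x)$, we get $S_j(x,x)\le d^Cj^{-3}$ for $2\le j\le n^3$. Together with Lemma D.3, this gives
$$\sum_{2\le j\le n^3}j\,S_j(x,x)\le\sum_jj\,(e^{-cd})^{1/4}(d^Cj^{-3})^{3/4}\le d^{C}e^{-cd/4}.$$

For larger $j$, use the Poincaré inequality on the whole cube $[0,n+1]^d$. With (D.5) and Lemma D.1 it gives
$$z_{j+1}-1/N\le C_dn^2(z_j-z_{j+1}).$$
Hence $S_j(x,x)-1/N\le C_de^{-c_dj/n^2}$. The terms with $j>n^3$ therefore contribute $o(1)$ to $\Gamma$ as $n\to\infty$, uniformly in $x$. We conclude that $\limsup_n\Gamma\le d^Ce^{-cd/4}$, which tends to zero as $d\to\infty$. □
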